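\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[top=1in,bottom=1.25in,left=0.9in,right=0.9in]{geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\CD}{\textup{CD}}
\newcommand{\LB}{\underline{P}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Meeting loss targets at nearly maximum load in large systems of parallel heterogeneous multiserver queues via an index policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how close index policies can come to minimum loss routing of Poisson traffic to parallel exponential multiserver queues with finite buffers. System size is measured by the least ratio $b$ of a queue's buffer size to its share of the service capacity. An explicit index policy is presented that does not use the arrival rate. Once $b$ exceeds an absolute constant, it meets every loss target in $(0,1/2]$ at a nominal load within $O(\ln^2 b/\sqrt b)$ of the highest load at which any policy meets that target. The bound is uniform over the number of queues, service rates, server-pool sizes, buffer sizes and targets. Up to the logarithmic factor it is the best worst-case bound for policies with nondecreasing indices and fixed tie-breaking, and no policy of that type has a bounded worst-case ratio to the minimum loss. It is further shown that the restless bandit index policy of Ni\~no-Mora (2012) does not have such a guarantee: at each nominal load below one, there are two-queue instances where it is suboptimal by a factor exponential in $b$.
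\end{abstract}

\section{Introduction}
\label{s:intro}
This paper concerns the following routing problem. Jobs arrive as a Poisson stream of rate $\lambda$, and each must be sent at once to one of $K$ queues. Queue $k$ has $m_k$ exponential servers of rate $\mu_k$ and room for $n_k$ jobs. A job that finds every queue full is lost, and the aim is to minimize the loss probability. The model describes server clusters in which buffers are kept finite so as to bound delays.

Since the state space is exponential in $K$, one looks for a good \emph{index policy}, which sends each job to a nonfull queue whose index, a function of its own length, is lowest. \citet{nm12} set out to find a cheap index policy that is consistently near optimal. He proposed a second-order \emph{restless bandit} (RB) index, found it nearly optimal in experiments, and left open whether this can be proved or whether it fails in some parameter range.

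We compare policies by their \emph{admissible load}, the highest load at which a given loss target is met. Write $M_k\triangleq m_k\mu_k$, $M\triangleq\sum_kM_k$ and $N\triangleq\sum_kn_k$, and let $\rho\triangleq\lambda/M$ be the nominal load. The guarantee depends on an instance only through its \emph{size}
\[
b\triangleq\min_k\frac{n_k}{M_k/M}.
\]
Since $b\geqslant\min_kn_k$ and $b\geqslant M/\max_k\mu_k$, the size is large if buffers are long, and also if no single server has a large share of the capacity. Under \emph{equal-delay dimensioning}, where $n_k/M_k$ is the same for all $k$, as in the first two experiments of \citet{nm12}, one has $b=N$.

\subsection{Prior Work on Performance Guarantees}
Exact optimality is known in special cases. Routing to the fastest available server is optimal without waiting room \citep{dlr80}, and shortest queue routing is optimal for single servers of equal speed \citep{hk90}. For the general model, \citet{nm12} compares several heuristics. They include \emph{Shortest Expected Delay} (SED), the \emph{Never Queue} (NQ) rule of \citet{sw89}, and the RB policy, which builds on \citet{wh88} and \citet{nm02}.

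Later work analyzes particular policies or regimes. \citet{st15} proves that blocking vanishes under pull-based routing as a subcritical system with fixed server types grows. \citet{dft17} compare two identical queues under shortest queue routing with a pooled queue. \citet{jp16} and \citet{vc21} analyze the loss of a randomized policy with product form. Rules favoring the fastest servers are asymptotically optimal for delay and congestion in the Halfin--Whitt regime; see \citet{ar05} and, for individual rates in a fixed compact range, \citet{bmt26}. We know of no earlier result that bounds the gap in admissible load uniformly over service rates and over arbitrarily small loss targets.

Several ingredients below are classical. Pooled systems and cut constraints as bounds, and safety stocks as protection against idling, appear in \citet{kl93}, \citet{bw01} and \citet{ar05}. Comparison with an optimum that faces a slightly higher load is a form of resource augmentation \citep{kp00}. The proofs use exponential test functions \citep{ha82} and a discrete form of Riesz's rising sun argument.

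\subsection{Goals and Contributions}
The goal is to find an index policy that is provably near optimal under arbitrary heterogeneity, and to determine how strong such a guarantee can be. The contributions are as follows.
\begin{enumerate}
\item A new \emph{Capped Delay} (CD) index policy. If $b$ exceeds an absolute constant, its loss probability at any load $\rho$ is at most the minimum loss probability at load $\rho+\varepsilon\max(1,\rho)$, where $\varepsilon=O(\ln^2b/\sqrt b)$ (Theorem \ref{th:main}). The theorem also gives an explicit formula for the minimum loss, up to the same load shift. Every instance, however small, can be brought to a prescribed size $b$ by adding fewer than $b$ buffer spaces in total (Corollary \ref{co:main}).
\item A nearly matching lower bound. On a family of instances, every policy with nondecreasing indices and fixed tie-breaking gives up admissible load of order $1/\sqrt b$, and loses $e^{\Omega(\sqrt b)}$ times more jobs than necessary. This holds even if the indices are tuned to the instance and to $\lambda$ (Theorem \ref{th:tight}).
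\item An answer to the question on the RB policy. For each $\rho\in(0,1)$ there are two-queue instances with equal-delay dimensioning where it is suboptimal by a factor $e^{\Omega(b)}$, and where its gap in load does not vanish as $b\to\infty$ (Theorem \ref{th:rb}).
\end{enumerate}

\subsection{Organization of the Paper}
Section \ref{s:mod} sets up the model and a lower bound on the loss. Section \ref{s:cd} defines the CD index and proves its guarantee. Section \ref{s:lim} gives the two negative results, and Section \ref{s:concl} discusses what remains open.

\section{Model Description}
\label{s:mod}
Queues are labeled by $\mathbb K\triangleq\{1,\ldots,K\}$ so that $\mu_1\geqslant\cdots\geqslant\mu_K>0$, and $1\leqslant m_k\leqslant n_k$. In state $\x$, queue $k$ holds $x_k\leqslant n_k$ jobs and completes them at rate $\bar\mu_k(x_k)\triangleq\min(x_k,m_k)\mu_k$. Write $|\x|\triangleq\sum_kx_k$ and $D(\x)\triangleq\sum_k\bar\mu_k(x_k)$. A policy must route each arrival to a nonfull queue if there is one, and jobs never change queues.

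As in \citet{nm12}, it suffices to consider stationary policies. We write $\X$ for the steady state, and often omit it as an argument. The loss probability of policy $\pi$ is $P^\pi(\lambda)=\Prob\{\X=\mathbf n\}$, and its minimum is $P^*(\lambda)$. The admissible load for a target $\eta$ is
\[
\rho^\pi(\eta)\triangleq\sup\{\rho\colon P^\pi(\rho M)\leqslant\eta\},
\]
and $\rho^*(\eta)$ is defined likewise from $P^*$.

\subsection{A Lower Bound on the Loss Probability}
Let $D_i^*$ be the total rate of the $i$ fastest servers, with $D_i^*=M$ if there are fewer than $i$. This sequence is nondecreasing and concave, and $D(\x)\leqslant D^*_{|\x|}$. Define
\[
B_j(\lambda)\triangleq\bigg[\sum_{i=0}^j\prod_{l=i+1}^j\frac{D_l^*}{\lambda}\bigg]^{-1},\qquad
\beta_j(\lambda)\triangleq\prod_{i=1}^j\min\Big\{1,\frac{\lambda}{D_i^*}\Big\}.
\]
Thus $B_j$ is the blocking probability of a pooled queue with $j$ spaces that always uses the fastest servers. It is nonincreasing in $j$ and nondecreasing in $\lambda$. The largest term in the sum is $1/\beta_j$, so
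\begin{equation}
\label{eq:Bbeta}
\beta_j/(j+1)\leqslant B_j\leqslant\beta_j.
\end{equation}
With $n(S)\triangleq\sum_{k\in S}n_k$, put
\[
\LB(\lambda)\triangleq\max_{S\subseteq\mathbb K}\Big\{B_{n(S)}(\lambda)-\frac1\lambda\sum_{k\notin S}M_k\Big\}.
\]
This is nondecreasing in $\lambda$ and nonincreasing in each $n_k$.

\begin{lemma}
\label{l:lb}
$\LB(\lambda)\leqslant P^*(\lambda)$.
\end{lemma}
\begin{proof}
Fix a policy and a set $S$, and let $j=n(S)$. Consider a function of the number $i$ of jobs in $S$ whose increment from $i$ to $i+1$ is $B_j/B_i\leqslant1$. In every state, its drift plus the rate of arrivals not admitted to $S$ is at least
\[
\lambda B_j/B_i-D_i^*B_j/B_{i-1}=\lambda B_j,
\]
the second term being absent if $i=0$. The mean drift is zero, so $S$ turns away jobs at rate at least $\lambda B_j$. The other queues complete jobs at rate at most $\sum_{k\notin S}M_k$.
\end{proof}

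\subsection{Monotone Index Policies}
A \emph{monotone index policy} has nondecreasing indices $\theta_k(\cdot)$ and breaks ties by a fixed order of the queues. For $1\leqslant v\leqslant n_k$, say that \emph{slot} $(k,v)$ is occupied if $x_k\geqslant v$, and give it the index $\theta_k(v-1)$. It is a \emph{server slot} if $v\leqslant m_k$, and a \emph{waiting slot} otherwise. Number the slots $1,\ldots,N$ by increasing index, with ties resolved by queue and then by $v$. The policy puts each arrival in the first vacant slot, and a departure from queue $k$ vacates slot $(k,x_k)$.

Let $\x^j$ be the state in which exactly the first $j$ slots are occupied. For a general state $\x$, let
\begin{itemize}
\item $H_j(\x)$ be the number of vacant slots among the first $j$;
\item $Y_j(\x)$ be the number of occupied slots after the first $j$;
\item $R_j(\x)\triangleq\sum_k\bar\mu_k(x_k)1_{\{x_k>x_k^j\}}$ be the rate at which $Y_j$ decreases.
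\end{itemize}
In particular, $Y_0=|\x|$ and $R_0=D$.

\begin{lemma}
\label{l:mono}
Fix a monotone index policy, and hence a slot order.
\begin{itemize}
\item[\textup{(a)}] The loss probability and the throughput are nondecreasing in $\lambda$. Deleting all slots after the first $j$ does not decrease the loss probability.
\item[\textup{(b)}] For $z>1$, $\Ex[z^{Y_j}R_j]\leqslant\lambda z\,\Ex[z^{Y_j};H_j=0]$.
\item[\textup{(c)}] For $s\geqslant1$, $\Ex[R_j;|\X|+H_j=s]\leqslant\lambda\Prob\{|\X|=s-1\}$.
\end{itemize}
\end{lemma}
\begin{proof}
If $\x\leqslant\x'$, the first vacant slot of $\x$ is either occupied in $\x'$ or is the first vacant slot of $\x'$. So a common arrival preserves the order, as does an arrival to $\x'$ alone. Departures preserve it if they are coupled to be simultaneous at queues where $x_k=x_k'$. Lowering $\lambda$ or deleting the last slots therefore lowers $\X$ stochastically. This gives (a), as the throughput is $\Ex[D]=\lambda(1-P^\pi)$.

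The count $Y_j=|\X|+H_j-j$ increases only upon an arrival that finds $H_j=0$. Parts (b) and (c) follow because $z^{Y_j}$ and $1_{\{Y_j\geqslant s-j\}}$ have zero mean drift.
\end{proof}

Crossings of the level $i$ by $|\X|$ also give, under every policy,
\begin{equation}
\label{eq:cross}
\Ex[D;|\X|=i]=\lambda\Prob\{|\X|=i-1\},\qquad1\leqslant i\leqslant N.
\end{equation}

\section{CD Index Method}
\label{s:cd}
\subsection{The Index}
For $0\leqslant x<m_k$, let $Q_k(x)\triangleq\sum_{l\geqslant k}M_l-x\mu_k$. This is the total rate of server $x+1$ of queue $k$ and of all servers ranked after it. The CD index is
\begin{equation}
\label{eq:index}
\theta_k^{\CD}(x)\triangleq
\begin{cases}
\min\big\{1/\mu_k,\ \sqrt b/Q_k(x)\big\},&0\leqslant x<m_k,\\[2pt]
(x+1)/M_k,&m_k\leqslant x<n_k,
\end{cases}
\end{equation}
with ties broken in favor of the lowest $k$. It is nondecreasing and does not involve $\lambda$. After $O(K\log K)$ preprocessing, each value takes constant time to compute.

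Without the cap $\sqrt b/Q_k(x)$, this is the SED index. The cap brings slow servers into use early when their joint capacity is substantial. Unlike NQ, the policy still lets fast queues build a safety stock first, and it defers slow servers whose joint capacity is negligible.

Through Section \ref{s:tail} we take $M=1$, write $A\triangleq\sqrt b$ and $L\triangleq\ln b$, and assume that $b$ exceeds a large absolute constant. The analysis divides the slots into three consecutive ranges. The first, called the core, contains almost all the service capacity. Each slot of the second lowers the loss by a factor close to $\lambda$. The third is so slow that it can be discarded.

\subsection{Properties of the Slot Order}
Let $t_j$ be the index of slot $j$, with $t_{N+1}\triangleq\infty$, and let $d_j\triangleq D(\x^j)$. If slot $j$ is $(k,v)$, let $\tau_j\triangleq\max(v,m_k)/M_k$ be its SED index. Server slots occur in the order of $(k,v)$, hence by nonincreasing speed. Therefore $d_j=D_r^*$ when $r$ of the first $j$ slots are server slots. Also, $t_j=\min\{\tau_j,A/(1-d_{j-1})\}$ for a server slot, and $t_j=\tau_j$ for a waiting slot.

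\begin{lemma}
\label{l:basic}
For $0\leqslant j\leqslant N$\textup{:}
\begin{itemize}
\item[\textup{(a)}] $1-d_j\leqslant A/t_{j+1}$\textup{;}
\item[\textup{(b)}] $D(\x)\geqslant d_j-\max\{1/b,2/t_{j+1}\}H_j(\x)$ for every $\x$\textup{;}
\item[\textup{(c)}] the queues that are not full in $\x^j$ have total capacity at most $(2j+A)/t_{j+1}$.
\end{itemize}
\end{lemma}
\begin{proof}
If $d_j<1$, the next server slot has index between $t_{j+1}$ and $A/(1-d_j)$, which gives (a).

If queue $k$ is not full in $\x^j$, its next slot has SED index $(x_k^j+1)/\bar\mu_k(x_k^j+1)\geqslant t_{j+1}$. Hence $\bar\mu_k(x_k^j)\leqslant2x_k^j/t_{j+1}$, trivially so if $x_k^j=0$. Summing over these queues and adding (a) gives (c). If queue $k$ is full, then $\bar\mu_k(x_k^j)\leqslant x_k^j/b$. Part (b) follows since, by concavity, removing $h$ jobs from a queue of length $x$ lowers its rate by at most $h\bar\mu_k(x)/x$.
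\end{proof}

Individual servers may be arbitrarily slow. The next result shows that a set of occupied slots that is not too sparse still drains at a rate controlled by the indices.

\begin{lemma}
\label{l:drain}
Let $0\leqslant l<J\leqslant N$, and suppose that $\x$ occupies more than $(J-l)/b$ of the slots in $(l,J]$. Then there is a $j\in[l,J)$ such that $\x$ occupies at most $(j-l)/b$ of the slots in $(l,j]$, and
\[
R_j(\x)\geqslant\frac1{2b}\Big(\frac1{t_{j+1}}-\frac1{t_{J+1}}\Big).
\]
\end{lemma}
\begin{proof}
Take the largest $j\in[l,J]$ with the first property. Then $j<J$, and for every $j'\in(j,J]$ more than $(j'-j)/b$ slots in $(j,j']$ are occupied. In particular, slot $j+1$ is occupied.

Put $t=t_{j+1}$ and $t'=\min(2t,t_{J+1})$. We may assume $t'>t$. Let $(j,j']$ be the range of slots after $j$ with index below $t'$, so that $j<j'\leqslant J$. If an occupied slot $i$ in this range has $t_i=\tau_i$, its queue contributes at least $1/\tau_i\geqslant1/(2t)$ to $R_j$, and we are done.

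Otherwise, every occupied slot in the range is a server slot whose cap is active. Thus $1-d_j=A/t$, while $1-d_{j'}\leqslant A/t'$. So the servers in the range have total speed at least $A(1/t-1/t')$. For each $r$, at least $r/b$ of the first $r$ of them are occupied. As their speeds are nonincreasing, summation by parts gives $R_j\geqslant(A/b)(1/t-1/t')$. Finally, $1/t-1/t'\geqslant(1/t-1/t_{J+1})/2$.
\end{proof}

Let $j_1$ be the least $j\geqslant0$ with $t_{j+1}\geqslant b(j+1)/(j+2)$. The first $j_1$ slots form the \emph{core}. As $t_{j_1+1}\geqslant b/2$, the core contains every slot of index below $b/2$, and Lemma \ref{l:basic} gives
\begin{equation}
\label{eq:core}
D(\x)\geqslant1-2/A-4H_{j_1}(\x)/b.
\end{equation}
Taking $\x=\mathbf0$ shows that $j_1\geqslant b/5$. By minimality of $j_1$,
\begin{equation}
\label{eq:gap1}
\frac1{t_{j+1}}-\frac1{t_{j_1+1}}\geqslant\frac1{b(j+2)^2},\qquad0\leqslant j<j_1.
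\end{equation}

\subsection{Target Decay Rates}
Set $\kappa\triangleq64L/A$ and $\delta\triangleq80\kappa L$. Through Section \ref{s:tail}, assume that
\begin{equation}
\label{eq:range}
\delta\leqslant\lambda\leqslant1-2\delta.
\end{equation}
Write
\[
\Gamma\triangleq1-\lambda,\quad\gamma_i\triangleq d_i-\lambda,\quad g\triangleq\sqrt{2\kappa\Gamma},\quad T\triangleq A/\Gamma,\quad z\triangleq\frac{1-\kappa/2}{\lambda},\quad\beta_j^+\triangleq\beta_j(\lambda+\delta).
\]
Then $2\kappa\leqslant g\leqslant\Gamma/2$, $T\leqslant b/8$ and $1<z\leqslant b$. Let $i_0$ be the number of slots of index at most $T$. The factor by which slot $i$ should reduce the loss is
\[
y_i\triangleq
\begin{cases}
(d_i-\kappa\Gamma/\gamma_i)/\lambda,&\text{if }i>i_0\text{ and }\gamma_i\geqslant g,\\
1,&\text{otherwise.}
\end{cases}
\]
In the first case, $\kappa\leqslant\kappa\Gamma/\gamma_i\leqslant\gamma_i/2$. The sequence $y_i$ is nondecreasing, and
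\begin{equation}
\label{eq:y}
1\leqslant y_i\leqslant(1-\kappa/2)z,\qquad 1/y_i\leqslant1-\gamma_i/2\ \text{ if }y_i>1.
\end{equation}
We first check that these factors beat the pooled queue at load $\lambda+\delta$, with room to spare.

\begin{lemma}
\label{l:comp}
For $j_1\leqslant j\leqslant N$, $\ \prod_{i\leqslant j}y_i\geqslant j^9z^{2j/b}/\beta_j^+$.
\end{lemma}
\begin{proof}
Let $G$ be the number of $i\leqslant j$ with $D_i^*\geqslant\lambda+\Gamma/2$, and let $W$ be the number of waiting slots among the first $j$. Since $D^*_{j-W}=d_j\geqslant1-2/A\geqslant1-\Gamma/4$, we have $W\leqslant G$. Concavity gives $D_i^*\geqslant(i/j)(1-\Gamma/4)$, whence $G\geqslant\Gamma j/4$. By (\ref{eq:range}),
\begin{equation}
\label{eq:gain}
\ln\beta_j^+-\ln\beta_j(\lambda)\geqslant G\ln(1+\delta/\lambda)\geqslant G\delta/(2\lambda).
\end{equation}
Put $u_i=d_i$ for server slots and $u_i=1$ for waiting slots. The values at server slots are $D_1^*,\ldots,D_{j-W}^*$, so
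\begin{equation}
\label{eq:cost}
-\ln\beta_j(\lambda)\leqslant\sum_{i\leqslant j}\ln y_i+\frac1\lambda\sum_{i\leqslant j}e_i,\qquad e_i\triangleq(u_i-\lambda y_i)^+.
\end{equation}
We bound $e_i$ according to the type of slot.
\begin{itemize}
\item A waiting slot has $e_i\leqslant2A/\tau_i+2\kappa$. Indeed, if $\tau_i\leqslant2T$ then $e_i\leqslant\Gamma\leqslant2A/\tau_i$. Otherwise $i>i_0$ and $1-d_i\leqslant A/\tau_i<\Gamma/2$, so $\gamma_i>\Gamma/2$ and $e_i\leqslant A/\tau_i+2\kappa$.
\item A server slot with $\gamma_i\leqslant0$ has $e_i=0$.
\item A server slot with $\gamma_i>0$ and $i\leqslant i_0$ has $e_i\leqslant\Gamma$. Either $\tau_i\leqslant T$, so that $e_i\leqslant A/\tau_i$, or $d_{i-1}\leqslant\lambda<d_i$, which holds for only one slot.
\item A server slot with $\gamma_i>0$ and $i>i_0$ has $e_i\leqslant\psi(\gamma_i)$, where $\psi(\gamma)\triangleq4\kappa\Gamma/(\gamma+g)$.
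\end{itemize}

To sum the terms $1/\tau_i$, call queue $k$ fast if $1/\mu_k\leqslant b/8$. As $n_k\geqslant bM_k$, a fast queue has at least $bM_k/2-1-m_k\geqslant bM_k/4$ waiting slots in the core. So the fast queues have total capacity at most $4W/b$. A slot $(k,v)$ with $\tau_i\leqslant b/8$ belongs to a fast queue and has $v\leqslant b$ and $1/\tau_i\leqslant M_k/v$. The sum of $1/\tau_i$ over all such slots is thus at most $4(1+L)W/b$. The other waiting slots add at most $8W/b$. Multiplied by $2A$, the total is at most $\kappa G$.

Next we sum the terms $\psi(\gamma_i)$. At most $G$ server slots have $\gamma_i\geqslant\Gamma/2$, and each contributes at most $8\kappa$. Suppose that some have $0<\gamma_i<\Gamma/2$, and let $\sigma$ be the speed of the last of these. Their $\gamma_i$ are at least $\sigma$ apart, so they contribute at most
\[
\psi(0)+\frac1\sigma\int_0^{\Gamma/2}\psi(\gamma)\,d\gamma\leqslant\Gamma+\frac{4\kappa\Gamma L}{\sigma}.
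\]
The later server slots up to $j$ number at most $G$ and have total speed at least $\Gamma/4$. Hence $\Gamma/\sigma\leqslant4G$.

Since $2\Gamma\leqslant8G/j\leqslant\kappa G$, we obtain $\sum_ie_i\leqslant(12+16L)\kappa G\leqslant\delta G/4$. By (\ref{eq:gain}) and (\ref{eq:cost}),
\[
\sum_{i\leqslant j}\ln y_i+\ln\beta_j^+\geqslant\delta G/4\geqslant\delta^2j/8\geqslant L^4j/b.
\]
As $j\geqslant b/5$ and $z\leqslant b$, this exceeds $9\ln j+(2j/b)\ln z$.
\end{proof}

\subsection{Discarding the Slowest Slots}
Let $j_2$ be the least $j\geqslant j_1$ with $t_{j+1}\beta_j^+\geqslant j^4$. It exists because $t_{N+1}=\infty$. Since $\beta_j^+$ is nonincreasing,
\begin{equation}
\label{eq:gap2}
\frac1{t_{j+1}}-\frac1{t_{j_2+1}}\geqslant\beta_j^+\Big(\frac1{j^4}-\frac1{(j+1)^4}\Big)\geqslant\frac{2\beta_j^+}{j^5},\qquad j_1\leqslant j<j_2.
\end{equation}
In the definition of $\LB$, take for $S$ the queues that are full in $\x^{j_2}$, so that $n(S)\leqslant j_2$. By (\ref{eq:Bbeta}) and Lemma \ref{l:basic}(c),
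\begin{equation}
\label{eq:cut}
\LB(\lambda+\delta)\geqslant\beta_{j_2}^+\Big(\frac1{j_2+1}-\frac{2j_2+A}{\delta j_2^4}\Big)\geqslant\frac{\beta_{j_2}^+}{2j_2}.
\end{equation}
By Lemma \ref{l:mono}(a), we may delete all slots after the first $j_2$ when bounding $P^{\CD}(\lambda)$ from above. In the next two subsections, $\X$ is the steady state of this truncated system.

\subsection{The Core}
Let $U\triangleq j_1-H_{j_1}$ and $Y\triangleq Y_{j_1}$ be the numbers of jobs inside and outside the core. Define
\[
p_i\triangleq\Ex[z^Y;U=i],\qquad Z\triangleq\Ex[z^Y],\qquad w\triangleq\lfloor j_1/b\rfloor.
\]

\begin{lemma}
\label{l:flow}
For $0\leqslant j\leqslant j_1$ and $1\leqslant s\leqslant j_1$, $\ \Ex[z^YR_j;U+H_j=s]\leqslant\lambda p_{s-1}+p_{j_1}$.
\end{lemma}
\begin{proof}
Consider the function $z^Y1_{\{U+H_j\geqslant s\}}$. An arrival changes the indicator only if $H_j=0$ and $U=s-1$, and it changes $Y$ only if $U=j_1$. So arrivals raise the function at a mean rate of at most $\lambda p_{s-1}+\lambda(z-1)p_{j_1}$. Departures never raise it. On $\{U+H_j=s\}$ they lower it at rate
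\[
z^Y(R_j-R_{j_1})+(1-1/z)z^YR_{j_1}=z^Y(R_j-R_{j_1}/z).
\]
The mean drift is zero, and $\Ex[z^YR_{j_1}]/z\leqslant\lambda p_{j_1}$ by Lemma \ref{l:mono}(b). The result follows as $\lambda z\leqslant1$.
\end{proof}

The next lemma is the main step. It applies a maximum principle to these flow inequalities.

\begin{lemma}
\label{l:max}
$p_{j_1}\prod_{i\leqslant j_1-w}y_i\leqslant Z$.
\end{lemma}
\begin{proof}
Let $f_i\triangleq\prod_{s\leqslant i-w}y_s$, and let $i$ maximize $p_if_i$ over $0\leqslant i\leqslant j_1$. It suffices to show that $f_i=1$. Suppose not, and write $a=i-w$, $y=y_a>1$ and $\gamma=\gamma_a\geqslant2\kappa$. Maximality and (\ref{eq:y}) give, for all subscripts in $[0,j_1]$ and $h\geqslant0$,
\begin{equation}
\label{eq:maxi}
p_{i-1}\leqslant yp_i,\qquad p_{i+h}\leqslant y^{-h}p_i,\qquad p_{i-h}z^{i-h}\leqslant(1-\kappa/2)^hp_iz^i.
\end{equation}
Let $\nu$ be the probability measure with density $z^Y1_{\{U=i\}}/p_i$, and write $\nu[\cdot]$ for its expectation. We derive incompatible upper and lower bounds on $\nu[D]$.

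\emph{Step 1: Upper bound.} Lemma \ref{l:mono}(b) with $j=0$ gives $\Ex[z^{|\X|}D]\leqslant(1-\kappa/2)\Ex[z^{|\X|}]$. So, by (\ref{eq:core}), the mean of $j_1-s$ under the weights $p_sz^s$ is at least $(\kappa/2-2/A)b/4\geqslant\kappa b/10$. By (\ref{eq:maxi}), the mean of $(i-s)^+$ under the same weights is at most
\[
\kappa b/40+\sum_{h>\kappa b/40}h(1-\kappa/2)^h\leqslant\kappa b/20,
\]
because $\kappa^2b=(64L)^2$. Hence $j_1-i\geqslant\kappa b/20$. As $y\geqslant e^{\gamma/2}\geqslant e^\kappa$, it follows that $p_{j_1}\leqslant p_i/b$. Lemma \ref{l:flow} with $j=0$ and $s=i$ now gives
\begin{equation}
\label{eq:up}
\nu[D]\leqslant\lambda y+1/b=d_a-\kappa\Gamma/\gamma+1/b.
\end{equation}

\emph{Step 2: Few early slots are vacant.} Let $j\leqslant j_1$. Under $\nu$ we have $H_j\leqslant j_1-i$. For integers $1\leqslant h\leqslant j_1-i$, Lemma \ref{l:flow} with $s=i+h$ and (\ref{eq:maxi}) give $\nu[R_j;H_j=h]\leqslant\lambda y^{1-h}+y^{-h}\leqslant2y^{-h}$. Summing and using (\ref{eq:y}), we get for every real $h\geqslant1$
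\begin{equation}
\label{eq:holes}
\nu[R_j;H_j\geqslant h]\leqslant(4/\gamma)e^{-\gamma h/2}.
\end{equation}

Let $l$ be the smaller of $a$ and the number of slots of index at most $b/8$, and set $h=16L/\gamma$. A state with $U=i$ and $H_l\geqslant h$ occupies $i-l+H_l\geqslant w+1>j_1/b$ slots in $(l,j_1]$. Lemma \ref{l:drain} with $J=j_1$ yields a $j\in[l,j_1)$, for which we claim that
\begin{equation}
\label{eq:witness}
H_j\geqslant h+\frac{j-l}2,\qquad R_j\geqslant\frac1{2b^4(j-l+1)^2}.
\end{equation}
The first inequality is immediate. So is the second if $t_{j+1}\leqslant b/4$, because $t_{j_1+1}\geqslant b/2$.

If $t_{j+1}>b/4$, then by (\ref{eq:gap1}) it suffices to show that $j+2\leqslant b(j-l+1)$. The first $l$ slots include at most $\sum_kbM_k/8=b/8$ waiting slots. Suppose they include $r\geqslant1$ server slots, the last of speed $\sigma\leqslant1/r$. Its index is at most $b/8$, so either $r\leqslant1/\sigma\leqslant b/8$, or $1-d_l+\sigma\geqslant8/A$. In the latter case, since $1-d_j\leqslant4/A$,
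\[
\sigma(j-l+1)\geqslant d_j-d_l+\sigma\geqslant4/A,
\]
and so $r\leqslant A(j-l+1)/4$. In both cases $l\leqslant b(j-l+1)/4$, which proves (\ref{eq:witness}).

A union bound over $j$, with (\ref{eq:holes}), (\ref{eq:witness}) and $\gamma\geqslant1/A$, gives
\[
\nu\{H_l\geqslant h\}\leqslant\sum_{u\geqslant0}2b^4(u+1)^2\,\frac4\gamma\,b^{-8}e^{-\gamma u/4}=O(b^{-4}\gamma^{-4})\leqslant1/b.
\]

\emph{Step 3: Lower bound.} As $a>i_0$ and $T\leqslant b/8$, we have $l\geqslant i_0$, so $t_{l+1}>T$. Further, $d_l\geqslant d_a-8/A$ by Lemma \ref{l:basic}(a). Lemma \ref{l:basic}(b) and Step 2 give
\[
\nu[D]\geqslant d_l-2h/T-1/b\geqslant d_a-8/A-\kappa\Gamma/(2\gamma)-1/b.
\]
Together with (\ref{eq:up}) and $\gamma\leqslant\Gamma$, this yields $\kappa/2\leqslant8/A+2/b$, which is false.
\end{proof}

\subsection{Slots Beyond the Core}
\label{s:tail}
\begin{proposition}
\label{p:under}
Under \textup{(\ref{eq:range})}, $P^{\CD}(\lambda)\leqslant\min\{\LB(\lambda+\delta),1/b\}$.
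\end{proposition}
\begin{proof}
Let $j_1\leqslant j\leqslant j_2$. On $\{H_j=0\}$ we have $U=j_1$ and $Y=Y_j+j-j_1$. Using Lemma \ref{l:max}, $y_i\leqslant z$ and Lemma \ref{l:comp},
\begin{equation}
\label{eq:level}
\Ex[z^{Y_j};H_j=0]\leqslant z^{j_1-j}p_{j_1}\leqslant Zz^w\prod_{i\leqslant j}y_i^{-1}\leqslant Zz^{-j/b}\beta_j^+/j^9.
\end{equation}
It remains to bound $Z$. If $Y>j_2/b$, apply Lemma \ref{l:drain} with $l=j_1$ and $J=j_2$. By (\ref{eq:gap2}), there is a $j\in[j_1,j_2)$ with $Y\leqslant j/b+Y_j$ and $R_j\geqslant\beta_j^+/(bj^5)$. Hence, in every state,
\[
z^Y\leqslant z^{j_2/b}+\sum_{j=j_1}^{j_2-1}\frac{bj^5}{\beta_j^+}\,z^{j/b}z^{Y_j}R_j.
\]
Take expectations, and use Lemma \ref{l:mono}(b), $\lambda z\leqslant1$ and (\ref{eq:level}). This gives
\[
Z\leqslant z^{j_2/b}+Z\sum_{j\geqslant b/5}bj^{-4}\leqslant z^{j_2/b}+Z/2.
\]
Thus $Z\leqslant2z^{j_2/b}$. By (\ref{eq:level}) with $j=j_2$, the truncated system is full with probability at most $2\beta_{j_2}^+/j_2^9$. The result follows from (\ref{eq:cut}) and $j_2\geqslant b/5$.
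\end{proof}

\subsection{The Performance Guarantee}
We can now remove the restriction (\ref{eq:range}) and return to general $M$.

\begin{theorem}
\label{th:main}
There are absolute constants $C$ and $b_0$ with the following property. Let $\varepsilon(b)\triangleq C\ln^2b/\sqrt b$. For every instance of size $b\geqslant b_0$ and every $\lambda>0$,
\[
\LB(\lambda)\leqslant P^*(\lambda)\leqslant P^{\CD}(\lambda)\leqslant\LB(\lambda')\leqslant P^*(\lambda'),\qquad\lambda'\triangleq\lambda+\varepsilon(b)\max(\lambda,M).
\]
\end{theorem}
\begin{proof}
By Lemma \ref{l:lb}, only the third inequality needs proof. A change of time unit leaves the policy unchanged, so let $M=1$, and take $\varepsilon(b)=4\delta$. Proposition \ref{p:under} covers the range (\ref{eq:range}).

If $\lambda<\delta$, Lemma \ref{l:mono}(a) gives $P^{\CD}(\lambda)\leqslant P^{\CD}(\delta)\leqslant\LB(2\delta)\leqslant\LB(\lambda')$.

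If $\lambda>1-2\delta$, the throughput is at least that at arrival rate $1-2\delta$, which is at least $(1-2\delta)(1-1/b)\geqslant1-3\delta$. Hence
\[
P^{\CD}(\lambda)\leqslant1-(1-3\delta)/\lambda\leqslant1-1/\lambda'\leqslant\LB(\lambda'),
\]
where the last step takes $S=\emptyset$.
\end{proof}

The proof uses only the sets $S$ of queues that are full in some $\x^j$. The theorem therefore remains true if the maximum in $\LB$ is restricted to these sets, of which there are $K+1$.

\begin{corollary}
\label{co:main}
\begin{itemize}
\item[\textup{(a)}] If $b\geqslant b_0$, then $\rho^{\CD}(\eta)\geqslant\rho^*(\eta)-2\varepsilon(b)$ for every $\eta\in(0,1/2]$.
\item[\textup{(b)}] Take any instance and any $b'\geqslant b_0$. One can add fewer than $b'$ buffer spaces in total so that, for every $\eta\in(0,1/2]$, the CD policy on the enlarged system has admissible load at least $\rho^*(\eta)-2\varepsilon(b')$. Here $\rho^*$ refers to the original system.
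\end{itemize}
\end{corollary}
\begin{proof}
(a) If $P^*(\rho M)\leqslant\eta$, then $\LB(\rho M)\leqslant\eta$ and $\rho\leqslant2$. If moreover $\rho>2\varepsilon(b)$, the theorem gives $P^{\CD}\big((\rho-2\varepsilon(b))M\big)\leqslant\LB(\rho M)$.

(b) Raise each $n_k\geqslant1$ to $\max\{n_k,\lceil b'M_k/M\rceil\}$. This adds fewer than $b'$ spaces, makes the size at least $b'$, and does not increase $\LB$. Argue as in (a), noting that $\varepsilon(\cdot)$ is decreasing for large arguments.
\end{proof}

\section{Limits of Index Policies}
\label{s:lim}
\subsection{The Order $1/\sqrt b$ Cannot Be Improved by Monotone Indices}
The following instances exploit a safety stock that is worth holding while the system is moderately full, but should be released as it fills further. A monotone index policy cannot do both.

Let $F=10^{-3}$, let $\omega$ be a large multiple of $4000$, and put $\Lambda=2^\omega$. For an integer $r$, let $m=\omega r^2$. There are $r$ \emph{fast} single-server queues, each of rate $F/r$ and buffer size $F\omega r$. There is also a \emph{pool} of $\Lambda m$ servers of rate $1/m$, with no waiting room. Then $n_k/M_k\equiv m$, $M=\Lambda+F$, $b=N=Mm$, and
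\[
D(\x)\geqslant|\x|/m,\qquad D_i^*=F+\min\{\Lambda,(i-r)/m\}\quad(i\geqslant r).
\]
We let $r\to\infty$ with $\omega$ fixed. The constants $c_1,C_1>0$ below do not depend on $\omega$, whereas those implied by $O(\cdot)$ may.

\begin{lemma}
\label{l:indexbad}
For large $r$, every monotone index policy $\pi$ has
$P^\pi(e^{-r/N})\geqslant\beta_N(1)\,e^{c_1\omega r-r}/(6m)$.
\end{lemma}
\begin{proof}
Let $\lambda=e^{-r/N}$, $q_i=\Prob\{|\X|=i\}$ and $\Delta_i=D_i^*-\Ex[D\mid|\X|=i]\geqslant0$. Since $\Ex|\X|\leqslant m\Ex[D]\leqslant m$, some $i\leqslant2m$ has $q_i\geqslant1/(6m)$. Iterating (\ref{eq:cross}) gives
\[
q_N\geqslant\frac{e^{-r}\beta_N(1)}{6m}\,e^{\Sigma},\qquad\Sigma\triangleq\sum_{i>2m}\Delta_i/D_i^*.
\]
We must show that $\Sigma\geqslant c_1\omega r$.

For $i\geqslant2m$, (\ref{eq:cross}) gives $q_{i+1}\leqslant q_i/2$. If $|\x|=i$, then $Y_i=H_i$, and $R_i\geqslant1/m$ whenever $H_i\geqslant1$. By Lemma \ref{l:mono}(c),
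\[
\Prob\{|\X|=i,H_i=h\}\leqslant mq_{i+h-1}\leqslant m2^{1-h}q_i,\qquad h\geqslant1.
\]
Thus, given $|\X|=i\geqslant2m$, we have $Y_i=H_i\leqslant r/4$ with probability at least $1/2$.

Suppose first that $\x^{3m}$ has at least $r/2$ waiting jobs. Given $|\X|=i\in[3m,\Lambda m]$, at least $r/4$ jobs are then waiting with probability at least $1/2$. So $\Delta_i\geqslant r/(8m)$. As $D_i^*\leqslant2i/m$, we get $\Sigma\geqslant(r/16)\ln(\Lambda/3)$, as required.

Suppose instead that $\x^{3m}$ has fewer than $r/2$ waiting jobs, and let $2m<i\leqslant3m$. Given $|\X|=i$, with probability at least $1/2$ there are at most $3r/4$ waiting jobs, so that at least $r/4$ fast queues hold at most one job. Let $a_i$ be the conditional probability that some fast server is idle. Balance the flows into and out of the set of states with $i-1$ jobs and an idle fast server. Since $D_i^*\leqslant4$, this gives
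\[
(F/4)(1/2-a_i)q_i\leqslant5a_{i-1}q_{i-1}\leqslant25a_{i-1}q_i.
\]
Hence $a_{i-1}+a_i\geqslant F/200$. As $\Delta_i\geqslant a_i(F/r-1/m)$, summing over $i$ gives $\Sigma\geqslant c_1m/r=c_1\omega r$.
\end{proof}

\begin{lemma}
\label{l:optgood}
For large $r$, $P^*(1)\leqslant\beta_N(1)\,e^{C_1r\ln\omega}$.
\end{lemma}
\begin{proof}
In this proof, $U$ counts the jobs in the pool and in the first two slots of the fast queues. Its largest value is $\bar U=\Lambda m+2r$. Put $u=U/m$ and $Y=|\x|-U$. Among the fast queues, let $I$ be the number that are empty, let $W$ be the number with at least two jobs, and let $H=\sum_k(2-x_k)^+$.

\emph{The policy.} Route to an empty fast queue if there is one. Otherwise route to a fast queue with exactly one job or to the pool, as available, preferring the former if $u<\omega$ and the latter if $u\geqslant\omega$. If neither is available, use any nonfull queue.

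\emph{A test function.} Let $\chi$ be $0$ outside $[2\omega,\Lambda/2]$, $1$ on $[3\omega,\Lambda/3]$, and linearly interpolated in between. Let $\xi(u)=\min(1,\omega/u)$. For $0\leqslant i\leqslant\bar U$ put
\[
z_i=\max\Big\{1,\ F+\frac{i-r}m-\big(1-\chi(i/m)+\xi(i/m)\big)\frac rm\Big\}.
\]
For large $r$ this sequence is nondecreasing, with increments at most $2/m$, and at least $1/(2m)$ once it exceeds $1$. With $z=z_U$, $z_*=z_{\bar U}$ and $\alpha=\chi(u)\Lambda/r$, define
\[
V(\x)=z_*^Ye^{\phi}\prod_{i=1}^Uz_i,\qquad\phi=\frac{I^2}r+\frac{H^2}{r^2}+\alpha W.
\]

\emph{Its drift.} Let $\mathcal L$ be the generator, and let $\x\neq\mathbf n$. Treating $z$ and $\alpha$ as constant over one transition changes $\mathcal LV/V$ by $O(r^{-2})$. With this convention:
\begin{itemize}
\item an arrival multiplies $V$ by at most $z\exp(-I/r-1_{\{u<\omega\}}H/r^2)$, since it raises $W$ only if $\alpha=0$, and $Y$ only if $z=z_*$;
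\item a departure from the pool multiplies $V$ by $1/z$;
\item a departure from fast queue $k$ multiplies $V$ by $e^{s}/z$, where $s=(2I+1)/r+(2H+1)/r^2$ if $x_k=1$, $s=(2H+1)/r^2-\alpha$ if $x_k=2$, and $s=\ln(z/z_*)\leqslant-\alpha$ if $x_k\geqslant3$.
\end{itemize}
At most $\min(H,r)$ fast queues have $x_k=1$. We have $e^s-1\leqslant7s$ on $[0,3]$, $e^{-s}-1\leqslant-s/3$ on $[0,2]$, and $e^{s-\alpha}-1\leqslant e^s-1-\alpha/2$ for $s\geqslant0$. Therefore
\begin{equation}
\label{eq:drift}
\frac{\mathcal LV}V\leqslant\Big(1-\frac1z\Big)(z-D)-\frac I{3r}-\frac{H}{3r^2}1_{\{u<\omega\}}+\frac F{rz}\Big(14I+\frac{21H}r-\frac{\alpha W}2\Big)+O(r^{-2}).
\end{equation}
Since $D\geqslant F-FI/r+(U-r-W)/m$ and $W\leqslant r$, the first term is at most
\[
FI/r+\chi(u)W/m-(1-1/z)\xi(u)r/m.
\]

The terms in $I$ have a nonpositive sum. So do those in $W$, because $z\leqslant2\Lambda$ and $\omega\geqslant4/F$, and those in $H$ when $u<\omega$. When $u\geqslant\omega$, we have $z\geqslant u/2$, and the term in $H$ is at most $84F/(ur)=84F\xi(u)r/m$. In all cases,
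\[
\mathcal LV/V\leqslant-\tfrac12(1-1/z)\xi(u)r/m+O(r^{-2}).
\]
The drift is thus negative unless $z-1=O(1/r)$. In that range $\alpha=0$. If also $Y>0$, then (\ref{eq:drift}) omitted a term $(F/(rz))(z/z_*-1)\leqslant-F/(4r)$, so the drift is again negative.

In the remaining states $Y=0$ and $\phi\leqslant r+4$. Only $O(r)$ of the factors $z_i$ exceed $1$, each by $O(1/r)$, so $V=O(e^r)$. Hence $\mathcal LV\leqslant O(e^r)$ for all $\x\neq\mathbf n$. In state $\mathbf n$ every transition divides $V$ by $z_*$, so $\mathcal LV(\mathbf n)\leqslant-V(\mathbf n)$. From $\Ex[\mathcal LV]=0$ we get $P^*(1)V(\mathbf n)=O(e^r)$.

\emph{Its value in the full state.} We have $V(\mathbf n)=\prod_{i\leqslant N}z_{\min(i,\bar U)}$. Let $D_i^*>1$, and put $u=\min(i,\bar U)/m\geqslant1/2$. The $i$th factor is at least $u/2$, and at least $D_i^*-(1-\chi(u)+\xi(u))r/m$. The other factors are at least $1$. So, for large $r$,
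\[
-\ln\big(\beta_N(1)V(\mathbf n)\big)\leqslant3r\int_{1/2}^{\Lambda}\frac{1-\chi(u)+\xi(u)}u\,du+r.
\]
The integral is at most $\ln(6\omega)+\ln3+\ln(2\omega)+1$, and the result follows.
\end{proof}

\begin{theorem}
\label{th:tight}
There are constants $c>0$ and $M>1$, and instances with capacity $M$, equal-delay dimensioning and $b\to\infty$, on which every monotone index policy $\pi$ satisfies
\[
P^\pi(\lambda)\geqslant e^{c\sqrt b}\,P^*(1)\qquad\text{for all }\lambda\geqslant1-c/\sqrt b.
\]
\end{theorem}
\begin{proof}
Fix $\omega$ with $c_1\omega\geqslant C_1\ln\omega+3$. For large $r$, Lemmas \ref{l:indexbad} and \ref{l:optgood} give $P^\pi(e^{-r/N})\geqslant e^rP^*(1)$. Now use $r=\sqrt{b/(M\omega)}$, $N=b$ and Lemma \ref{l:mono}(a).
\end{proof}

For the target $\eta=P^*(1)$, which tends to $0$, the theorem gives $\rho^\pi(\eta)\leqslant\rho^*(\eta)-c/(M\sqrt b)$. It covers all slot orders at each $\lambda$, so letting the indices depend on $\lambda$ does not help. Taking $\lambda=1$ shows that the load shift in Theorem \ref{th:main} cannot be replaced by a constant factor on the loss.

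\subsection{The RB Policy Can Be Exponentially Suboptimal}
We need two cases of the closed formula in \citet[Sec.\ 3.5]{nm12}. A queue with an idle server has RB index $1/\mu_k$. A single-server queue with $r_k=\lambda/\mu_k<1$ has
\begin{equation}
\label{eq:rb}
\theta_k^{\textup{RB}}(x)=\frac{x+1-r_k}{\mu_k(1-r_k)}-\frac{r_k^2(1-r_k^x)}{\mu_k(1-r_k)^2}\leqslant\frac{x+1}{\mu_k-\lambda}.
\end{equation}

\begin{theorem}
\label{th:rb}
For every $\rho\in(0,1)$ there are $c>0$, $M>0$, and two-queue instances with capacity $M$, equal-delay dimensioning and $b\to\infty$, on which
\[
P^{\textup{RB}}(\rho M)\geqslant e^{cb}\,P^{\CD}(\rho M+c)\geqslant e^{cb}P^*(\rho M).
\]
The same holds for the SED policy.
\end{theorem}
\begin{proof}
Choose an integer $a$ with $\lambda\triangleq\rho(a+1)<a$. Queue 1 has one server of rate $a$, and $n_1=am$. Queue 2 has $m$ servers of rate $1/m$, and $n_2=m$. Then $M=a+1$, $b=N=Mm$ and $D_i^*=a+\min\{1,(i-1)/m\}$.

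Let $t=\lfloor(a-\lambda)m\rfloor-1$. Queue 2 has index $m$, so by (\ref{eq:rb}) the RB policy routes to queue 1 whenever $x_1<t$. So does SED. Level crossings of $X_1$ give
\[
\Prob\{X_1=t\}=(\lambda/a)^t\,\Prob\{X_1=0\}\geqslant(\lambda/a)^t(1-\lambda/a).
\]
For some $i\geqslant t$, $\Prob\{|\X|=i\}$ is at least $1/(N+1)$ times this amount. By (\ref{eq:cross}) and $D_i^*>\lambda$, the loss probability of either policy is at least
\[
\frac{1-\lambda/a}{N+1}\,\beta_N(\lambda)\prod_{i\leqslant t}\frac{D_i^*}a\geqslant e^{c'N}\beta_N(\lambda)
\]
for some $c'>0$ and all large $m$, since $t$ grows linearly in $m$.

Choose $c>0$ with $\lambda+2c<a$ and $c+2c/\lambda\leqslant c'$. At arrival rate $\lambda+2c$ and for large $m$, every $S\neq\mathbb K$ gives a negative term in $\LB$, by (\ref{eq:Bbeta}). Theorem \ref{th:main} then gives
\[
P^{\CD}(\lambda+c)\leqslant\LB(\lambda+2c)\leqslant\beta_N(\lambda+2c)\leqslant e^{2cN/\lambda}\beta_N(\lambda).
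\]
This proves the first inequality. The second follows from Lemma \ref{l:mono}(a).
\end{proof}

In these instances one queue can carry the whole stream, so its RB index grows only linearly and the slow pool is brought in too late. The experiments reported in \citet{nm12} all have $\lambda>\max_kM_k$, so they do not probe this range.

\section{Conclusions}
\label{s:concl}
For systems of large size $b$, one explicit index policy is near optimal in admissible load, however heterogeneous the queues and however small the loss target. The best worst-case gap attainable by monotone index policies lies between the orders $1/\sqrt b$ and $\ln^2b/\sqrt b$. Such policies cannot guarantee a bounded ratio to the minimum loss, and for the RB and SED policies even the gap in load need not vanish.

The constants in Theorem \ref{th:main} are large and have not been optimized. The theorem says nothing about instances as small as those tested by \citet{nm12}, and no numerical comparison is claimed here. It remains open whether the logarithmic factor can be removed, and whether a tractable policy outside the monotone index class can beat the order $1/\sqrt b$ on all instances.

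\end{document}
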